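# A SHORT PROOF OF APPROXIMATE MULTI-MATRIX MULTIPLICATION FOR STREAMING CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power iteration on a graph can be run in one pass over an edge stream by placing a random sketch between consecutive factors of the graph matrix $B$. The main streaming theorem of *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering* states that sketches with about $\mathrm{sr}(B)/\varepsilon^2$ rows preserve the row distances needed to recover the largest community. We give a short proof from first principles. We bound a high moment of the error on one fixed vector, where independent factors simply multiply, and pass to the operator norm by averaging over a Gaussian vector. The proof uses no matrix multiplication theorem, subspace embedding, net, or union bound over the sketches. It gives an explicit constant, applies to chains of distinct matrices, and removes a $\log r$ term from the embedding dimension.

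## 1 INTRODUCTION

A simple way to find communities in a graph is to raise its centered adjacency matrix $B$ to a power $r$ and group the rows that lie close together (Mukherjee & Zhang, 2024). For large or changing graphs, $B^r$ is too costly to maintain. The paper named above, cited here as [AMMM], inserts independent sketches between the factors. Its main streaming theorem (Theorem 5.3 there) shows that this changes row distances only slightly.

The existing argument has three layers: a moment bound for subspace embeddings, the block decomposition by which Cohen et al. (2016) pass from rank to stable rank, and an error recurrence along the chain. The recurrence applies the stable rank bound to random error matrices, although only the powers of $B$ are shown to have small stable rank. Our proof replaces all three layers, and needs the stable rank of the given factors only.

**Our Contribution.**

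- **A Self-Contained Chain Bound:** We prove the operator norm bound for sketched products (Theorem 4.1) from one Gaussian integral, one scalar Bernstein estimate, and the binomial theorem. The case of two factors is the stable rank guarantee of Cohen et al. (2016) for sign matrices, so that result is proved here too.

- **The Streaming Theorem:** We deduce the main theorem of [AMMM] with the same error bound (Theorem 5.1). The term $\log((r-1)/\delta)$ in the dimension becomes $\log(1/\delta)$, and the failure probability $\eta+2\delta$ becomes $\eta+\delta$.

The whole proof consists of §3, §4.1 and §5.1. Two supplements, which it does not use, cover the black-box product bound of [AMMM] (§4.2) and the final sketch that compresses the output (§5.2).

Two statements in [AMMM] need correction. The specific cut $\Delta_r$ in the streaming theorem works only under a normalization that is left implicit there, and we state it. The intermediate inequality (6) of that paper is false, but the streaming theorem does not depend on it. Appendix B gives both counterexamples.

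## 2 NOTATION, MODEL, AND GOAL

We use $\|\cdot\|_2$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, operator and Frobenius norms. A nonzero matrix has stable rank $\mathrm{sr}(X)=\|X\|_{\mathrm F}^2/\|X\|_{\mathrm{op}}^2\ge1$. For a real random variable, $\|Z\|_{L^\ell}=(\mathbb E|Z|^\ell)^{1/\ell}$. A *Rademacher sketch* $S\in\mathbb R^{m\times n}$ has independent entries uniform on $\{\pm m^{-1/2}\}$. For sketches $S_t$ we write
$$D_t:=S_t^\top S_t-I .$$

**Centered model.** Let $A$ be the adjacency matrix of a stochastic block model on $n$ vertices, with edge probability $p$ inside communities and $q$ between them, where $0<q<p<1$. We write $i\sim j$ if $i$ and $j$ share a community, and $s_*$ for the largest community size. For an integer $r\ge2$, put
$$B:=A-q\mathbf 1\mathbf 1^\top,\qquad \Delta_r:=(p-q)^rs_*^{\,r-1/2}.$$
The matrix $B$ is symmetric and nonzero. The streaming theorem has the following hypothesis (Assumption 3.2 of [AMMM]).

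**Assumption 2.1** (Separation before sketching). *For some $0<a<b$, with probability at least $1-\eta$ over the graph, all pairs $i,j$ satisfy*
$$i\sim j\Rightarrow\|B^r_{i,\cdot}-B^r_{j,\cdot}\|_2\le a\Delta_r,\qquad i\not\sim j\Rightarrow\|B^r_{i,\cdot}-B^r_{j,\cdot}\|_2\ge b\Delta_r .$$

**Goal: separation after sketching.** Given the graph, draw independent Rademacher sketches $S_1,\dots,S_{r-1}$. As in the proof of Theorem 5.3 of [AMMM], set
$$\widetilde B^{(r)}:=BS_1^\top S_1B\cdots BS_{r-1}^\top S_{r-1}B .$$
*Single linkage at cut $\tau$* joins rows at distance at most $\tau$ and returns the connected components. We show that it recovers the largest community from $\widetilde B^{(r)}$.

## 3 MOMENTS ON A FIXED VECTOR

Fix an even integer $\ell=2h\ge2$. For a random matrix $W$ of any shape, define
$$\nu(W):=\sup_{\|x\|_2=1}\big(\mathbb E\|Wx\|_2^\ell\big)^{1/\ell}.$$
The supremum is over deterministic vectors. The quantity $\nu$ satisfies the triangle inequality and equals the operator norm on deterministic matrices. If $V$ and $W$ are independent, conditioning on $W$ gives $\mathbb E\|VWx\|_2^\ell\le\nu(V)^\ell\,\mathbb E\|Wx\|_2^\ell$, so
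$$\nu(VW)\le\nu(V)\,\nu(W). \tag{1}$$

In general $\nu(W)$ can be far smaller than $\|W\|_{\mathrm{op}}$. The next lemma shows that one factor of stable rank at most $\ell$ closes the gap. It is a form of the classical Gaussian computation of summing norms (Gordon, 1969; Garling, 1970).

**Lemma 3.1** (Gaussian test vector). *Let $X$ be deterministic, with $\|X\|_{\mathrm{op}}\le1$ and $\|X\|_{\mathrm F}^2\le\ell$. Every conformable random matrix $W$ satisfies*
$$\big(\mathbb E\|WX\|_{\mathrm{op}}^\ell\big)^{1/\ell}\le3\,\nu(W).$$

*Proof.* Let $g$ be a standard Gaussian vector independent of $W$. A fixed matrix $M$ with top right singular vector $v$ has $\|Mg\|_2\ge\|M\|_{\mathrm{op}}|\langle v,g\rangle|$, and $\mathbb E\langle v,g\rangle^\ell=(2h-1)!!\ge h!$. Conditioning on $W$ for the first inequality and on $g$ for the second,
$$h!\;\mathbb E\|WX\|_{\mathrm{op}}^\ell\le\mathbb E\|WXg\|_2^\ell\le\nu(W)^\ell\,\mathbb E\|Xg\|_2^\ell .$$
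Let $\sigma_i$ be the singular values of $X$. Since $t^h\le h!\,e^t$ for $t\ge0$, and $1-t/2\ge2^{-t}$ on $[0,1]$,
$$\mathbb E\|Xg\|_2^\ell\le4^hh!\;\mathbb Ee^{\|Xg\|_2^2/4}=4^hh!\prod_i(1-\sigma_i^2/2)^{-1/2}\le4^hh!\,2^{\|X\|_{\mathrm F}^2/2}\le 8^hh! .$$
Combine the two displays and use $8^h\le3^\ell$. $\square$

The only fact we need about a sketch is a standard scalar estimate. We include the usual proof.

**Lemma 3.2** (One inner product). *If $S$ is a Rademacher sketch with $m\ge\ell$ rows and $u,v$ are unit vectors, then*
$$\|u^\top(S^\top S-I)v\|_{L^\ell}\le4\sqrt{\ell/m}.$$

*Proof.* Let $\xi$ be a uniform sign vector and $Z=\langle\xi,u\rangle\langle\xi,v\rangle$. Then $T=m\,u^\top(S^\top S-I)v$ is a sum of $m$ independent copies of $Z-\mathbb EZ$. Comparing monomials with the Gaussian case gives $\mathbb E\langle\xi,u\rangle^{2j}\le(2j-1)!!\le2^jj!$. By Cauchy–Schwarz, $\mathbb E|Z|^j\le2^jj!$. With $\lambda=\frac14\sqrt{\ell/m}\le\frac14$, it follows that
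$$\mathbb Ee^{\pm\lambda Z}\le1\pm\lambda\,\mathbb EZ+\sum_{j\ge2}(2\lambda)^j\le e^{\pm\lambda\mathbb EZ+8\lambda^2}.$$
Hence $\mathbb Ee^{\lambda|T|}\le2e^{8m\lambda^2}=2e^{\ell/2}\le e^\ell$. Since $t^\ell\le(\ell/e)^\ell e^t$ for $t\ge0$, we get $\|\lambda T\|_{L^\ell}\le\ell$. Divide by $\lambda m$. $\square$

## 4 APPROXIMATE MULTI-MATRIX MULTIPLICATION

Let $k\ge2$, let $A_1,\dots,A_k\in\mathbb R^{n\times n}$ be fixed, and let $S_1,\dots,S_{k-1}\in\mathbb R^{m\times n}$ be independent. Write
$$M_k:=A_1\cdots A_k,\qquad\widetilde M_k:=A_1S_1^\top S_1A_2\cdots A_{k-1}S_{k-1}^\top S_{k-1}A_k .$$

### 4.1 MAIN BOUND AND PROOF

**Theorem 4.1** (Chains of small stable rank). *Let $\varepsilon,\delta\in(0,1)$, and let the $A_t$ be nonzero with $\mathrm{sr}(A_t)\le\rho$. Suppose the $S_t$ are Rademacher sketches with $m\ge6000\,(\rho+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$,*
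$$\|\widetilde M_k-M_k\|_{\mathrm{op}}<\big((1+2\varepsilon)^{k-1}-1\big)\prod_{t=1}^k\|A_t\|_{\mathrm{op}} .$$

*Proof.* Scale each $A_t$ to have operator norm $1$. Let $\ell$ be the least even integer with $\ell\ge\rho+\log(1/\delta)$, and put $\theta=12\sqrt{\ell/m}$. Since $\rho\ge1$, we have $\ell\le2(\rho+\log(1/\delta))$. Thus $m\ge\ell$ and $9\theta\le108\,\varepsilon/\sqrt{3000}<2\varepsilon$.

**Step 1: One factor.** For a unit vector $x$, the row vector $W=x^\top D_t$ has $\nu(W)\le\theta/3$ by Lemma 3.2. As $\|A_tD_tx\|_2=\|WA_t^\top\|_{\mathrm{op}}$, Lemma 3.1 gives
$$\nu(A_tD_t)\le\theta. \tag{2}$$

**Step 2: The product.** We have $\widetilde M_k-M_k=FA_k$, where
$$F=(A_1+A_1D_1)\cdots(A_{k-1}+A_{k-1}D_{k-1})-A_1\cdots A_{k-1}.$$
Multiply out. By (1) and (2), a term containing $j$ of the independent factors $A_tD_t$ has $\nu\le\theta^j$. Therefore
$$\nu(F)\le\sum_{j\ge1}\binom{k-1}j\theta^j=(1+\theta)^{k-1}-1 .$$

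**Step 3: The operator norm.** Apply Lemma 3.1 to $FA_k$. By Markov's inequality, except with probability $3^{-\ell}\le\delta$,
$$\|\widetilde M_k-M_k\|_{\mathrm{op}}\le9\big((1+\theta)^{k-1}-1\big). \tag{3}$$
Since $9\theta^j\le(9\theta)^j<(2\varepsilon)^j$ for $j\ge1$, the right side is less than $(1+2\varepsilon)^{k-1}-1$. $\square$

### 4.2 THE BLACK-BOX VARIANT

Theorem 4.2 of [AMMM] assumes a one-step guarantee for all pairs of matrices, whatever their stable rank. Under that hypothesis its product bound, equation (7) there, is a telescoping sum.

**Proposition 4.2** (Chains from a one-step guarantee). *Let $\|\cdot\|$ be submultiplicative. Suppose that for every $t$ and all fixed $X,Y$, we have $\|XD_tY\|\le\varepsilon\|X\|\|Y\|$ with probability at least $1-\delta$. With probability at least $1-(k-1)\delta$,*
$$\|\widetilde M_k-M_k\|\le\big((1+\varepsilon)^{k-1}-1\big)\prod_{t=1}^k\|A_t\| .$$

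*Proof.* See Appendix C. $\square$

## 5 FROM THE CHAIN BOUND TO STREAMING CLUSTERING

### 5.1 MAIN STREAMING THEOREM

**Theorem 5.1** (Separation after sketching; explicit $m$). *Suppose Assumption 2.1 holds. Let $\varepsilon,\delta\in(0,1)$ and*
$$m\ge6000\,\frac{\mathrm{sr}(B)+\log(1/\delta)}{\varepsilon^2},\qquad E_r:=\sqrt2\big((1+2\varepsilon)^{r-1}-1\big)\|B\|_{\mathrm{op}}^r .$$
*With probability at least $1-\eta-\delta$, both of the following hold.*

1. *For all $i\ne j$,*
$$\Big|\,\|\widetilde B^{(r)}_{i,\cdot}-\widetilde B^{(r)}_{j,\cdot}\|_2-\|B^r_{i,\cdot}-B^r_{j,\cdot}\|_2\Big|<E_r. \tag{4}$$
2. *Every cut $\tau$ with $a\Delta_r+E_r\le\tau\le b\Delta_r-E_r$ separates within-community pairs from across-community pairs, and single linkage at $\tau$ recovers the largest community.*

*In particular, if $E_r\le\frac{b-a}4\Delta_r$, every cut in $\big[\frac{3a+b}4\Delta_r,\frac{a+3b}4\Delta_r\big]$ succeeds. This includes $\Delta_r$ under the normalization $\frac{3a+b}4\le1\le\frac{a+3b}4$.*

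*Proof.* Condition on the graph and apply Theorem 4.1 with $k=r$ and every $A_t=B$. The left side of (4) is at most
$$\|(e_i-e_j)^\top(\widetilde B^{(r)}-B^r)\|_2\le\sqrt2\,\|\widetilde B^{(r)}-B^r\|_{\mathrm{op}},$$
so (4) holds for all pairs with probability at least $1-\delta$. Suppose the event in Assumption 2.1 also occurs. Then sketched distances within a community are below $a\Delta_r+E_r\le\tau$, and those across communities exceed $b\Delta_r-E_r\ge\tau$. The components at cut $\tau$ are therefore exactly the communities. $\square$

The normalization says that $\Delta_r$ lies in the middle half of the gap $[a\Delta_r,b\Delta_r]$. The last step of the proof in [AMMM] uses it tacitly.

### 5.2 THE COMPRESSED OUTPUT

In §2 of [AMMM] the embedding carries one more independent sketch on the right:
$$\widetilde B^{(r)}S_r^\top=(BS_1^\top)(S_1BS_2^\top)\cdots(S_{r-1}BS_r^\top).$$
Each factor is linear in $B$, so it can be maintained under edge insertions and deletions. The theorem holds for this version too, still with no $\log n$ term in $m$.

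**Proposition 5.2** (One more sketch). *Theorem 5.1 holds with $\widetilde B^{(r)}S_r^\top$ in place of $\widetilde B^{(r)}$, with constant $3\cdot10^5$ in place of $6000$, and with probability at least $1-\eta-2\delta$.*

*Proof.* See Appendix C. $\square$

**Takeaway.** A single moment, of order $\ell\approx\mathrm{sr}(B)+\log(1/\delta)$, accounts for the embedding dimension $m=O(\ell/\varepsilon^2)$. The first summand lets a Gaussian vector detect the operator norm. The second gives the failure probability.

## 6 CONCLUSION

The streaming guarantee follows from the behavior of a sketch on one pair of fixed vectors. The distribution of the sketches enters only through Lemma 3.2, so the proof applies unchanged to any independent sketches obeying that estimate. As in [AMMM], recovery is conditional on Assumption 2.1 and on $E_r$ being small compared with the gap.

## REFERENCES

[AMMM] *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering.* LLNL-CONF-2011640.

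D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66, 2003.

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

S. Apers, A. Cornelissen, and S. Wang. Randomized and quantum approximate matrix multiplication. arXiv:2510.08509, 2025.

V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. F. Yang. Matrix norms in data streams: faster, multi-pass and row-order. arXiv:1609.05885, 2016.

C.-F. Chen, H.-Y. Huang, R. Kueng, and J. A. Tropp. Concentration for random product formulas. arXiv:2008.11751, 2020.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. arXiv:1507.02268.

J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* 20, 1983.

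D. J. H. Garling. Absolutely $p$-summing operators in Hilbert space. *Studia Math.* 38:319–331, 1970.

Y. Gordon. On $p$-absolutely summing constants of Banach spaces. *Israel J. Math.* 7:151–163, 1969.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61, 2014.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23:110–133, 2017.

R. Latała and P. Nayar. Hadamard products and moments of random vectors. arXiv:1907.09812, 2019.

C. S. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. *SODA*, 2024.

N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

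## A RELATED WORK

The algorithm, the streaming theorem, and the one-line passage from operator norm to row distances are from [AMMM]. Interleaved sketches appear earlier in Braverman et al. (2016), for Schatten norms, and in Apers et al. (2025), for Frobenius error. For two factors, Cohen et al. (2016) cut the singular vectors into blocks and apply a subspace embedding moment bound to each pair of blocks. Their theorem also covers sparse and fast sketches, which we do not treat. The subgaussian two-factor bound can alternatively be read from the covariance estimate of Koltchinskii & Lounici (2017), proved by generic chaining. Zhivotovskiy (2021) gives an elementary proof of that estimate, which is the closest to ours in spirit because it also averages over Gaussian directions. It uses the variational formula for entropy with truncated Gaussian posteriors. Each of these results concerns a single sketch and leaves the chain to a separate argument.

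Our ingredients are classical. When $W$ is a row vector, Lemma 3.1 is a bound on the $\ell$-summing norm of a Hilbert space operator, as in Gordon (1969) and Garling (1970). Latała & Nayar (2019) discuss such bounds as comparisons of weak and strong moments. Estimating an operator norm with a random test vector appears in Dixon (1983). Lemma 3.2 is Bernstein's argument combined with a comparison of signs to Gaussians, as in Achlioptas (2003). It expresses the JL moment property, from which Kane & Nelson (2014) derive matrix multiplication in Frobenius norm. Moments of products of independent matrices are studied on a fixed vector by Ahle et al. (2020) and Chen et al. (2020), and in Schatten norms by Huang et al. (2020). What we add is the double use of Lemma 3.1, first on each factor and then on the whole chain, which reduces the theorem to multiplying out a product.

## B TWO COUNTEREXAMPLES

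**The cut $\Delta_r$ needs a normalization.** We show that $0<a<b$ and $E_r\le\frac{b-a}4\Delta_r$ do not suffice. Take a single community, $r=2$, $p=1/2$, and a large fixed $n$. Since $\|B\|_{\mathrm{op}}\le n$, Assumption 2.1 holds surely with $a=2n^2/\Delta_2$ and any $b>a$. Taking $b$ large ensures $E_2\le\frac{b-a}4\Delta_2$.

The rows of $A$ are distinct with probability at least $1-n^22^{1-n}$. In that case the rows of $B^2$ are distinct for every $q$, including $q=1/2$, because $\ker B^2=\ker B$ and $B(e_i-e_j)=A(e_i-e_j)$. There are finitely many graphs, so these row distances exceed some $c>0$ for all $q$ near $1/2$. Choose $q<1/2$ close enough to $1/2$, and $\varepsilon$ small enough, that $\Delta_2+E_2<c$ for every graph. By (4), single linkage at $\Delta_2$ returns $n$ singletons with probability at least $1-n^22^{1-n}-\delta$.

**Inequality (6) of [AMMM] fails.** Under the hypothesis of Proposition 4.2, that inequality bounds $\|\widetilde M_k-M_k\|$ by
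$$\sum_{t=1}^{k-1}\varepsilon(1+\varepsilon)^{k-1-t}\|A_1\cdots A_t\|\,\|A_{t+1}\cdots A_k\| .$$
Take $k=3$, $A_1=A_3=e_1e_1^\top$ and $A_2=e_2e_2^\top$ in $\mathbb R^{2\times2}$. Let $S_1,S_2$ be deterministic with $S_t^\top S_t=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}$. Then $\|D_t\|_{\mathrm{op}}=\varepsilon$, so the hypothesis holds surely in operator norm. The sum vanishes because $A_1A_2=A_2A_3=0$. However, $\widetilde M_3-M_3=\varepsilon^2e_1e_1^\top\ne0$.

## C DEFERRED PROOFS

**Proposition 4.2: Chains from a one-step guarantee.**

*Proof.* Put $Y_k=A_k$ and $Y_t=A_tY_{t+1}+A_tD_tY_{t+1}$, so that $Y_1=\widetilde M_k$. The matrix $Y_{t+1}$ is independent of $S_t$. Hence, with probability at least $1-(k-1)\delta$, we have $\|A_tD_tY_{t+1}\|\le\varepsilon\|A_t\|\|Y_{t+1}\|$ for every $t<k$. On this event $\|Y_t\|\le(1+\varepsilon)\|A_t\|\|Y_{t+1}\|$, and so
$$\|\widetilde M_k-M_k\|=\Big\|\sum_{t=1}^{k-1}A_1\cdots A_{t-1}\,(A_tD_tY_{t+1})\Big\|\le\sum_{t=1}^{k-1}\varepsilon(1+\varepsilon)^{k-1-t}\prod_{i=1}^k\|A_i\| .$$
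The geometric sum equals $(1+\varepsilon)^{k-1}-1$. $\square$

**Proposition 5.2: One more sketch.**

*Proof.* Condition on the graph. It suffices to prove the analogue of (4) with probability at least $1-2\delta$, and for this we may scale so that $\|B\|_{\mathrm{op}}=1$. Let $\ell$ be the least even integer that is at least $\max\{4,\mathrm{sr}(B)+\log(1/\delta)\}$. Put $\theta=12\sqrt{\ell/m}$ and $\Gamma=(1+\theta)^{r-1}$. Since $\ell\le4(\mathrm{sr}(B)+\log(1/\delta))$, we have $m\ge\ell$ and $43\theta<2\varepsilon$.

**Step 1: Row lengths.** The numbers $w_i=\|Be_i\|_2$ satisfy $w_i\le1$ and $\sum_iw_i^2\le\ell$. Row $i$ of $\widetilde B^{(r)}$, written as a column, is
$$y_i=(B+BD_{r-1})\cdots(B+BD_1)Be_i .$$
By (1) and (2), $(\mathbb E\|y_i\|_2^\ell)^{1/\ell}\le\Gamma w_i$.

**Step 2: Distortion of fixed vectors.** For $y\ne0$ let $\hat y=y/\|y\|_2$ and $\phi(y)=y^\top D_r\hat y$, and set $\phi(0)=0$. The function $\phi$ is even, and factoring a difference of squares gives $\big|\|S_ry\|_2-\|y\|_2\big|\le|\phi(y)|$. For nonzero $y,z$,
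$$\phi(y)-\phi(z)=(y-z)^\top D_r\hat y+z^\top D_r(\hat y-\hat z),\qquad\|z\|_2\|\hat y-\hat z\|_2\le2\|y-z\|_2 .$$
Lemma 3.2 then gives
$$\|\phi(y)-\phi(z)\|_{L^\ell}\le\theta\,\|y-z\|_2. \tag{5}$$
If $y$ or $z$ is zero, (5) follows from that lemma directly.

**Step 3: All pairs.** For all $i,j$, including $i=j$, put $R_{ij}=\phi(y_i-y_j)-\phi(y_i)-\phi(y_j)$. Condition on $S_1,\dots,S_{r-1}$ and apply (5) to the pairs $(y_i-y_j,\,y_i)$ and $(y_j,0)$. With Step 1 and the symmetry $R_{ij}=R_{ji}$, this yields
$$\|R_{ij}\|_{L^\ell}\le2\theta\Gamma\min\{w_i,w_j\}.$$
As $\ell\ge4$, we have $\min\{w_i,w_j\}^\ell\le w_i^2w_j^2$ and $\ell^2\le2^\ell$. Hence
$$\mathbb E\max_{i,j}|R_{ij}|^\ell\le(2\theta\Gamma)^\ell\sum_{i,j}w_i^2w_j^2\le(4\theta\Gamma)^\ell .$$
Now $\phi(y_i-y_j)=R_{ij}-\frac12(R_{ii}+R_{jj})$. By Markov's inequality, except with probability $3^{-\ell}\le\delta$, the last sketch changes each row distance by at most $24\theta\Gamma$. This is at most $48(\Gamma-1)$, because $\Gamma-1\ge\theta\Gamma/(1+\theta)$ and $\theta\le1$.

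**Step 4: Total error.** The proof of (3) applies with the present $\ell$. Except with probability $\delta$, the first $r-1$ sketches therefore change each row distance by at most $9\sqrt2(\Gamma-1)$. With probability at least $1-2\delta$, the total change is at most
$$(9\sqrt2+48)(\Gamma-1)\le43\sqrt2\,(\Gamma-1)\le\sqrt2\big((1+43\theta)^{r-1}-1\big)<E_r .$$
The clustering conclusions follow as in Theorem 5.1. $\square$
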